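# CCSI: Finite-Sample Valid Inference under Proportional Hazards with $o(n/\log n)$ Arbitrary Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for a treatment effect in a Cox model with many confounders are usually asymptotic, and they rest on sparsity, a regular design or a propensity score model. We show that none of these is needed when the number of confounders is $o(n/\log n)$. We construct an interval by compressed conditional survival inference (CCSI). Under the Cox model with conditionally independent censoring, its coverage is within $3/n^2$ of the nominal level for every design, nuisance coefficient vector and baseline hazard, and for every log hazard ratio in $[-n,n]$. For i.i.d. subjects with overlap, a bounded treatment effect and a risk score of bounded variance, the interval is asymptotically at least as precise as exact stratification on all confounders. An analogous result holds for logistic regression. Conversely, with fewer than $(1-\gamma)\log_2\log n$ subjects per confounder, no interval valid at every design has root-$n$ length uniformly over such laws. The procedure as described takes exponential time, so the results concern what is statistically possible.

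*Running title*: CCSI

## 1 Introduction

Observational survival studies often record many baseline variables, and a treatment comparison is credible only after adjusting for them. In a Gaussian linear model this causes little difficulty. Student's interval is exact for every design and every value of the nuisance coefficients, and under overlap it keeps its root-$n$ length with as many as $n/2$ covariates. The Cox model has lacked such a procedure. Its link is nonlinear and its risk sets depend on earlier outcomes, so estimating $p$ nuisance coefficients typically leaves a bias of order $p/n$. This exceeds the standard error once $p\gg\sqrt n$.

Fan, Gao, Li and Lv (2026) address the problem with a cross-fitted orthogonal score. They allow $p\gg n$, but require fewer than $n^{1/4}$ active confounders, a sparse orthogonalization vector and a uniformly consistent propensity estimate. Their data analysis adjusts for 50 principal components in 188 patients. There the covariates are fewer than the subjects but far more than $\sqrt n$, and the structural assumptions are hard to check. This raises a basic question: *how many confounders can a Cox analysis adjust for if the validity of the interval may rely only on the Cox model and independent censoring?*

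We answer the question up to a logarithmic factor. Our method estimates no nuisance parameter. It conditions on a rounded sufficient statistic, and the main task is to show that such fine conditioning leaves the information about the treatment intact.

### 1.1 Our contributions

We make three contributions. First, we construct an interval whose coverage error is at most $3/n^2$, conditionally on any design (Theorem 1). The nuisance vector ranges over all of $\mathbb R^p$, the log hazard ratio ranges over $[-n,n]$, and each subject may have its own independent censoring law.

Second, we bound the length of the interval when $p\log n=o(n)$ (Theorem 2). For i.i.d. subjects satisfying the three scalar bounds of Condition 1, it is at most $(2z+o_p(1))/\sqrt{nI_*}$. Here $z$ is the usual normal quantile and $I_*$ is the information under exact stratification on all covariates. The proof uses an idea from communication complexity. The conditioning statistic is a message of $O(p\log n)$ bits about who failed, written without seeing the treatments. So short a message cannot reveal the association between treatment and failure at the root-$n$ scale.

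Third, we show that no fixed number of subjects per covariate is enough for intervals valid at every design (Theorem 3). Root-$n$ length can fail when $n/p\le(1-\gamma)\log_2\log n$, even with a randomized treatment. This separates the Cox model from the linear model.

### 1.2 Related works

Debiased Cox inference is developed by Fang, Ning and Liu (2017), Kong et al. (2021) and Yu, Bradic and Samworth (2021). These asymptotic methods allow $p\gg n$, which ours does not, but need sparsity below $\sqrt n$ and conditions on the information matrix. Xia, Nan and Li (2021) remove the sparsity of the inverse information under a condition that implies $p=o(\sqrt n)$. For $p$ proportional to $n$, Sur and Candès (2019) and Ye, Zhang and Zhou (2022) analyze logistic and Cox regression with Gaussian covariates.

Exact conditional inference is classical for logistic regression (Hirji, Mehta and Patel, 1987), and Samuelsen (2003) examines its use for the Cox model. It degenerates when covariates are continuous. Approximate conditioning is a known remedy (Pierce and Peters, 1999; Barber and Janson, 2022), and Hayashi and Tan (2018) study the number of bits in an approximately sufficient statistic in fixed dimension. Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) is valid in finite samples, but its length pays for the nuisance dimension. We know of no earlier guarantee of both finite-sample validity and root-$n$ length for arbitrary covariates with $p\gg\sqrt n$.

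Several of our tools come from elsewhere. Small risk sets are used in nested case-control sampling (Goldstein and Langholz, 1992), and we combine stages by the inverse normal rule (Lehmacher and Wassmer, 1999). Lemma 3 adapts the strong data processing and shared randomness arguments of Hadar et al. (2019), which follow Ahlswede and Csiszár (1986). The lower bound uses moment matching and is related to the failure of identification in short binary panels (Chamberlain, 2010).

Section 2 gives the model, Section 3 the procedure and Section 4 the theory. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

*Notation*. We write $\Phi$ for the standard normal distribution function, $z=\Phi^{-1}(1-\alpha/2)$, and $|\mathcal C|$ for the length of an interval. KL denotes Kullback–Leibler divergence and $\mathrm{MI}$ mutual information. The letters $c$ and $C$ denote positive constants that may change between lines. Throughout, $p\ge1$ and $n\ge2$.

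## 2 Model setting

Subject $i$ has a treatment $D_i\in[0,1]$, binary or continuous, and covariates $Z_i\in\mathbb R^p$. We call $\{(D_i,Z_i)\}_{i=1}^n$ the *design*. Given the design, the failure times $T_i$ and the finite censoring times $C_i$ are mutually independent, and $T_i$ has hazard

$$\lambda_0(t)\exp\{D_i\theta_0+Z_i^\top\beta_0\}.\tag{1}$$

The law of each $C_i$ is arbitrary, $\lambda_0$ is locally integrable, $\beta_0\in\mathbb R^p$, and $\theta_0\in\Theta=[-n,n]$. We observe the design, $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Under the usual consistency and ignorability assumptions, $\theta_0$ is the log hazard ratio of the potential failure times given the covariates.

An interval is *valid at every design* at level $1-\alpha$ if its coverage, conditionally on the design, is at least $1-\alpha$ in all these models.

When subjects are i.i.d., define

$$e(t,\mathbf z)=\mathbb E(D\mid X=t,\delta=1,Z=\mathbf z),\qquad I_*=\mathbb E\big[\delta\{D-e(X,Z)\}^2\big].\tag{2}$$

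For discrete $Z$, this is the limiting information of the Cox analysis stratified on the exact value of $Z$. The information for $\theta_0$ in model (1), whose inverse is the variance targeted by Fan et al. (2026), is

$$I_{\rm lin}=\min_{a(\cdot),\,b}\mathbb E\big[\delta\{D-a(X)-Z^\top b\}^2\big]\ge I_*.$$

The two agree when $e(t,\mathbf z)=a(t)+\mathbf z^\top b$. One example is a randomized trial with $\theta_0=0$ in which censoring does not depend on treatment.

## 3 Compressed conditional survival inference

### 3.1 Risk-set trials and rounds

The partial likelihood has no low-dimensional sufficient statistic in general, because each failure changes the later risk sets. We first arrange the failures into batches within which this dependence is absent.

Fix an integer $m\ge2$ and put $G=m^2$. Assume that $J=\lfloor n/\{m(G+m-1)\}\rfloor\ge1$. Without looking at the data, form $G+m-1$ disjoint *cohorts*, each consisting of $J$ disjoint *groups* of $m$ subjects.

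Within a group, let $t_l$ be the $l$th observed failure time, if there is one. Let $R_l$ be the set of group members with $X\ge t_l$, and let $A_l\in R_l$ be the member who fails. We call this the $l$th *trial* of the group, with *candidates* $R_l$ and *case* $A_l$.

For $r=1,\dots,G$, *round* $r$ consists of the $l$th trials of the groups in cohort $r+m-l$, for $l=1,\dots,m$. A round thus contains at most one trial from any group, and each group's trials are used in time order. The staggering also makes the rounds identically distributed when subjects are i.i.d. Within a round we index the trials by $j$ and write $W_j=(D_a)_{a\in R_j}$.

**Lemma 1.** (i) *Condition on the design, the earlier rounds, and the times and candidates of the present round. Then its cases are independent, with*

$$P(A_j=a)\propto\exp\{D_a\theta_0+Z_a^\top\beta_0\},\qquad a\in R_j.\tag{3}$$

(ii) *Let subjects be i.i.d., and condition only on the times, the candidates and the candidates' covariates in one round. Then the pairs $(A_j,W_j)$ are independent, with*

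$$P(A_j=a,\ W_j\in dw)\propto e^{\theta_0w_a}\mu_j(a)\,\nu_j(dw).\tag{4}$$

*Here $\mu_j(a)\propto e^{Z_a^\top\beta_0}$ is a probability on $R_j$, and $\nu_j$ is the product over $a\in R_j$ of the laws of $D$ given $X\ge t_j$ and $Z=Z_a$.*

Part (i) will give validity. Part (ii), in which the treatments are random, will give precision.

### 3.2 A compressed sufficient statistic

Under (3), the sum $\sum_jZ_{A_j}$ is sufficient for $\beta_0$. With continuous covariates it determines every case, so it must be rounded. No fixed rounding suits all $\beta_0\in\mathbb R^p$, and we therefore first remove candidates whose relative risks might be extreme.

Let $\mathbf a=(a_j)\in\prod_jR_j$ be a possible list of cases. For $b\in R_j$ put $g_b(\beta)=(Z_{a_j}-Z_b)^\top\beta$, and define

$$\mathcal B(\mathbf a)=\{\beta:\ g_b(\beta)\ge-5n\text{ for every candidate }b\}.$$

We construct a summary $\kappa(\mathbf a)$ in two steps, making all choices by fixed measurable rules.

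*Step 1: trimming.* Call a candidate $b$ *exposed* if some $\beta^{(b)}\in\mathcal B(\mathbf a)$ has $g_b(\beta^{(b)})>10n^2$. For other candidates set $\beta^{(b)}=0$. Let $\beta^*=n^{-1}\sum_b\beta^{(b)}$ and

$$R_j^*=\Big\{b\in R_j:\ Z_b^\top\beta^*\ge\max_{b'\in R_j}Z_{b'}^\top\beta^*-5n\Big\}.$$

The set $\mathcal B(\mathbf a)$ is convex and contains zero, and there are at most $n$ candidates. Hence $\beta^*\in\mathcal B(\mathbf a)$ and $a_j\in R_j^*$.

*Step 2: rounding.* For $b\in R_j^*$, let $\tilde Z_b$ be $Z_b$ minus the covariate vector of the first member of $R_j^*$. Among all these vectors, choose a basis of their span with maximal volume, by a rule depending only on the sets $R_j^*$ and the covariates. Express $\sum_j\tilde Z_{a_j}$ in this basis, and round each coordinate down to a multiple of $1/(15n^6)$.

The summary $\kappa(\mathbf a)$ consists of the list $(R_j^*)$ and the rounded coordinates. It does not involve the treatments.

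### 3.3 The CCSI interval

Let $\mathbf A$ be the observed list of cases in a round, and put $S(\mathbf a)=\sum_jD_{a_j}$. Define a probability on lists by

$$Q_\theta(\mathbf a)\propto e^{\theta S(\mathbf a)}\,1\{\kappa(\mathbf a)=\kappa(\mathbf A)\}.$$

With an independent uniform variable $U$, the randomized $p$-value of the round is

$$F(\theta)=Q_\theta\{S<S(\mathbf A)\}+U\,Q_\theta\{S=S(\mathbf A)\}.$$

Writing $F_r$ for the $p$-value of round $r$, we set

$$\zeta(\theta)=G^{-1/2}\sum_{r=1}^G\Phi^{-1}\{F_r(\theta)\},\qquad\mathcal C=\{\theta\in\Theta:|\zeta(\theta)|\le z\}.\tag{5}$$

The family $Q_\theta$ has monotone likelihood ratio in $S$. Thus $\zeta$ is continuous and nonincreasing, and $\mathcal C$ is an interval, possibly empty.

## 4 Theoretical properties of CCSI

### 4.1 Technical conditions

Coverage needs only the model of Section 2. For the length we use the following condition, with a constant $K\ge1$.

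**Condition 1.** The subjects are i.i.d., and (i) $|\theta_0|\le K$; (ii) $\mathrm{Var}(Z^\top\beta_0)\le K$; (iii) $I_*\ge1/K$.

Part (ii) keeps single subjects from dominating most risk sets. Part (iii) is average overlap among the subjects who fail, and it implies that the expected number of events is of order $n$. The covariates may be collinear, discrete or heavy tailed. The propensity score and the censoring law need not be smooth or estimable.

### 4.2 Coverage and length of the CCSI interval

We first show that the summary is both short and nearly sufficient.

**Proposition 1.** *The map $\kappa$ takes at most $n^{18p}$ values. Suppose the cases are independent and follow (3), with $\theta_0\in\Theta$ and $\beta_0\in\mathbb R^p$. With probability at least $1-n^{-3}$, the law of $\mathbf A$ given $\kappa(\mathbf A)$ has a density with respect to $Q_{\theta_0}$ that lies between $e^{-2/n^3}$ and $e^{2/n^3}$.*

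Neither bound depends on the size or geometry of the covariates. This leads to our first main result.

**Theorem 1.** *In the model of Section 2, for every design and every $m\ge2$ with $J\ge1$,*

$$\big|P(\theta_0\in\mathcal C\mid\text{design})-(1-\alpha)\big|\le3/n^2.$$

Replacing $\alpha$ by $\alpha-3/n^2$, when this is positive, gives an interval valid at every design. Theorem 1 holds for any $p$, but by itself it does not exclude a useless interval. For that we need to know how much the conditioning reveals.

For independent pairs of the form (4), with any probabilities $\mu_j$ and $\nu_j$, let $\xi_j$ be the residual of $D_{A_j}$ after least squares projection on sums $\phi(A_j)+\chi(W_j)$. Put $\mathcal I=\sum_j\mathbb E\xi_j^2$ and $\mathbf W=(W_j)$.

**Proposition 2.** *Consider a sequence of such families with $|\theta_0|\le K$ and $\mathcal I\to\infty$. Let $\kappa'$ be any function of $\mathbf A$ with at most $e^k$ values, where $k=o(\mathcal I)$. Then*

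$$\sup_x\Big|P\Big(\mathcal I^{-1/2}\sum_j\xi_j\le x\ \Big|\ \kappa',\mathbf W\Big)-\Phi(x)\Big|\to0\quad\text{in probability}.$$

Thus the score for the association stays normal after we reveal all treatments and any $o(\mathcal I)$ bits about the cases. Only the number of values of $\kappa'$ matters, which is why no design condition appears below.

**Theorem 2.** *Fix $K\ge1$ and $\alpha,\varepsilon\in(0,1)$. There is $m_0$ such that, for each $m\ge m_0$, some $c>0$ has the following property. Whenever Condition 1 holds and $p\log n\le cn$,*

$$P\Big(|\mathcal C|\le\frac{2z+\varepsilon}{\sqrt{nI_*}}\Big)\ge1-\varepsilon.$$

*Moreover, $m$ can be chosen from $(n,p,\alpha)$ alone so that, if $p\log n=o(n)$, then $\sqrt{nI_*}\,|\mathcal C|\le2z+o_p(1)$ uniformly under Condition 1, for each fixed $K$.*

Theorem 2 says that order $\log n$ subjects per confounder recover the precision of exact stratification. This holds even if no two subjects have similar covariates. When $I_*=I_{\rm lin}$, the bound is the length of the efficient Wald interval of the classical fixed-dimensional theory.

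The same argument covers binary outcomes, and there one round suffices.

**Corollary 1.** *Given the design, let $B_1,\dots,B_n$ be independent binary outcomes with log odds $D_i\theta_0+Z_i^\top\beta_0$. There is an interval whose coverage is within $3/n^2$ of $1-\alpha$ for every design, $\theta_0\in\Theta$ and $\beta_0\in\mathbb R^p$. Suppose also that subjects are i.i.d., $|\theta_0|\le K$, $p\log n=o(n)$ and*

$$I_{\rm B}:=\min_\phi\mathbb E\big[\mathrm{Var}(B\mid D,Z)\{D-\phi(Z)\}^2\big]\ge1/K.$$

*Then its length is at most $(2z+o_p(1))/\sqrt{nI_{\rm B}}$.*

Here $I_{\rm B}$ is the efficient information in the partially linear logistic model.

**Remark 1** (covariate effects). Any covariate scaled to $[0,1]$ may take the role of $D$, with the treatment moved into $Z$. Theorems 1 and 2 then apply to its coefficient, with Condition 1 read accordingly.

**Remark 2** (nonlinear effects). Suppose the log hazard contains a further term $\Delta(Z_i)$. Two exponential laws with log rates differing by $\Delta$ have Hellinger affinity $1/\cosh(\Delta/2)\ge e^{-\Delta^2/8}$. The law of the data therefore moves by at most $\frac12\{\sum_i\Delta(Z_i)^2\}^{1/2}$ in total variation, and so does the coverage. Since $I_*$ is Lipschitz in total variation, the asymptotic length bound persists if $n\mathbb E\Delta(Z)^2\to0$. With piecewise polynomial features, this covers a Hölder ball of smoothness greater than $q/2$ on $[0,1]^q$.

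### 4.3 A lower bound on the number of subjects per confounder

One might hope to remove the logarithm in Theorem 2, as in the linear model. The next result shows that some diverging factor is unavoidable.

**Theorem 3.** *Let $\gamma\in(0,1)$, $\alpha<1/2$ and $n/p\le(1-\gamma)\log_2\log n$. There is a sequence $h_n$ with $\sqrt n\,h_n\to\infty$ and the following property. For any intervals $\mathcal C_n$ valid at every design at level $1-\alpha$, there are laws satisfying Condition 1 with $K=32$ under which*

$$P(|\mathcal C_n|\ge h_n)\ge1-2\alpha-o(1).$$

*Under these laws, $D$ is a fair coin independent of $Z$, and $0\le Z^\top\beta_0\le1$.*

Together, Theorems 1–3 place the number of subjects per confounder needed for root-$n$ intervals valid at every design between the orders $\log\log n$ and $\log n$. Since events are of order $n$ here, no fixed events-per-variable rule can guarantee such intervals.

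## 5 Discussion

We have shown that for $p=o(n/\log n)$, the $\sqrt n$ barrier in Cox regression is not a limit on the information in the data. Under Condition 1 it can be passed with finite-sample validity and without sparsity, a propensity model or a censoring model.

Several questions remain open. Direct evaluation of $Q_\theta$ enumerates exponentially many lists, and our constants are not optimized. We give no efficient algorithm and report no numerical study. We also do not close the gap between $\log\log n$ and $\log n$, and Theorem 3 does not apply to intervals that are valid only on average over an i.i.d. design. Finally, our guarantee is in terms of $I_*$. It would be useful to know which design conditions allow the larger information $I_{\rm lin}$ to be attained.

## References

Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* 32.

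Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B* 79.

Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. *Ann. Statist.* 20.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC*.

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* 64.

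Hirji, K. F., Mehta, C. R. and Patel, N. R. (1987). Computing distributions for exact logistic regression. *J. Amer. Statist. Assoc.* 82.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2021). High-dimensional robust inference for Cox regression models using desparsified Lasso. *Scand. J. Statist.* 48.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55.

Pierce, D. A. and Peters, D. (1999). Improving on exact tests by approximate conditioning. *Biometrika* 86.

Samuelsen, S. O. (2003). Exact inference in the proportional hazard model: possibilities and limitations. *Lifetime Data Anal.* 9.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117.

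Xia, L., Nan, B. and Li, Y. (2021). Statistical inference for Cox proportional hazards models with a diverging number of covariates. arXiv:2106.03244.

Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statist. Sinica* 31.

---

# Supplementary Material

Section A proves the main results, using lemmas stated and proved in Section B. Unless noted otherwise, constants depend only on $K$. Asymptotic statements are proved along arbitrary sequences of models, so they hold uniformly.

## A Proofs of Theorems 1–3, Propositions 1–2 and Corollary 1

### A.1 Proof of Theorem 1

We show that each $p$-value is nearly uniform given the past. Condition as in Lemma 1(i), and also on the earlier randomization variables. If $\mathbf A$ had law exactly $Q_{\theta_0}$ given its summary, $F_r(\theta_0)$ would be uniform. By Proposition 1, its conditional law is therefore within

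$$n^{-3}+(1-e^{-2/n^3})\le3n^{-3}$$

of the uniform law in total variation.

Coupling the rounds one at a time, the vector $(F_r(\theta_0))_{r\le G}$ is within $3G/n^3\le3/n^2$ of a vector of independent uniforms. For that vector, $\zeta(\theta_0)$ is standard normal. ∎

### A.2 Proof of Theorem 2

The proof has three steps. We bound the information in each round, convert it into a slope for $\zeta$, and then choose the constants. In the first two steps $m$ is fixed and $p\log n/n\to0$.

**Step 1.** Fix a round and condition as in Lemma 1(ii). Its information $\mathcal I$ is a function of the conditioning variables. It is a sum of $mJ$ independent terms in $[0,1]$, where an absent trial contributes zero, and each index $l=1,\dots,m$ occurs $J$ times. Lemma 6 and Chebyshev's inequality give

$$\mathcal I\ge J(mI_*-C\sqrt m)-O_p(\sqrt n).$$

Also $GmJ/n\to G/(G+m-1)\ge1-1/m$. After enlarging $C$, it follows that with probability tending to one all rounds satisfy

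$$G\mathcal I/n\ge I_m:=I_*-C/\sqrt m.$$

Take $m$ large enough that $I_m\ge1/(2K)$.

**Step 2.** Apply Lemma 5 to each round, conditionally on that round's variables. Since $G$ is fixed, we may add the resulting inequalities without any independence between rounds. For every $M$, uniformly in $-M\le u\le v\le M$,

$$\zeta(\theta_0+v/\sqrt n)\le\zeta(\theta_0+u/\sqrt n)-(v-u)\sqrt{I_m}+o_p(1).\tag{A.1}$$

Section A.1 shows that $\zeta(\theta_0)=O_p(1)$. By (A.1) and monotonicity, $\mathcal C$ lies in $\theta_0+[-M,M]/\sqrt n$ with limiting probability arbitrarily close to one when $M$ is large. Applying (A.1) to the endpoints of $\mathcal C$ gives

$$\sqrt{nI_m}\,|\mathcal C|\le2z+o_p(1).\tag{A.2}$$

**Step 3.** Choose $m_0$ so that $2z\sqrt{I_*/I_m}\le2z+\varepsilon/2$ for all $m\ge m_0$ and $I_*\ge1/K$. If no $c$ worked for some such $m$, there would be a sequence of counterexamples with $p\log n/n\to0$. This contradicts (A.2).

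For the last claim, apply the first with $K=k$ and $\varepsilon=1/k$, for $k\ge2$. This gives constants $m_k$ and $c_k$, and we may take $c_k$ decreasing to zero. Use $m_k$ for the largest $k$ with $p\log n\le c_kn$. ∎

### A.3 Proof of Theorem 3

We give each small block of subjects its own nuisance coefficient. In most blocks, a change in $\theta_0$ can be cancelled exactly by changing the prior on that coefficient.

**Step 1: the models.** Let $Z$ be a uniformly chosen coordinate vector of $\mathbb R^p$, multiplied by an independent $\omega\sim U[0,1]$. Let $D$ be an independent fair coin. Take $\lambda_0=1/8$, $\theta_0\in[0,1]$ and $\beta_0\in[0,1]^p$. The failure hazard is

$$q_i=\tfrac18e^{D_i\theta_0+Z_i^\top\beta_0}\in[1/8,e^2/8].$$

Let the censoring hazard be $1-q_i>0$. Given the design, $X_i$ is standard exponential and independent of $\delta_i\sim\mathrm{Bernoulli}(q_i)$. At $\theta_0=0$ we have $I_*=\mathbb Eq_i/4\ge1/32$, so Condition 1 holds.

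**Step 2: regular blocks.** A *block* is the set of subjects sharing a coordinate. Put $M=\lfloor(1-\gamma/2)\log_2\log n\rfloor$ and $L=2^M$. For a set $E$ of subjects, write $\omega_E=\sum_{i\in E}\omega_i$ and $D_E=\sum_{i\in E}D_i$. Call a block *regular* if it has at most $M$ members and its subset sums $\omega_E$ differ pairwise by at least $4^{-M}$.

The block of a given subject has size $1+\mathrm{Bin}(n-1,1/p)$. By Chebyshev's inequality, this exceeds $M$ with probability $o(1)$. A block of size at most $M$ has fewer than $3^M$ nontrivial differences of subset sums, each with density at most one. So separation fails with probability at most $2(3/4)^M$.

The number $n'$ of subjects in irregular blocks thus satisfies $\mathbb En'=o(n)$. Choose $h=h_n\le n^{-1/4}$ with $\sqrt n\,h\to\infty$ and $h^2\mathbb En'\to0$.

**Step 3: moment matching.** In the first mixture, $\theta_0=0$ and the coordinates of $\beta_0$ are independent and uniform on $\{j/L:0\le j<L\}$. Represent this prior by its generating polynomial $\pi(x)=L^{-1}\sum_{j<L}x^j$.

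For a subset $E$ of a regular block, put $x_E=e^{\omega_E/L}$. These nodes lie in $[1,2]$ and are separated by at least $L^{-3}$. Moreover $\pi(x_E)\le e^M$, and given the design

$$\mathbb E\prod_{i\in E}\delta_i=8^{-|E|}\pi(x_E).\tag{A.3}$$

Let $f$ be the Lagrange polynomial, of degree less than $L$, with

$$f(x_E)=(e^{-hD_E}-1)\pi(x_E)\quad\text{for all subsets }E.$$

The absolute coefficients of each Lagrange basis polynomial sum to at most $(3L^3)^L$. Since $L\log L=o(\log n)$, those of $f$ sum to at most

$$LhMe^M(3L^3)^L=h\,n^{o(1)}<1/L$$

for large $n$. The empty set gives $f(1)=0$. Hence $\pi+f$ represents a probability on the same grid.

In the second mixture, take $\theta_0=h$. Use the prior $\pi+f$ in each regular block and $\pi$ in the others, independently across blocks. In a regular block the moments are

$$8^{-|E|}e^{hD_E}(\pi+f)(x_E)=8^{-|E|}\pi(x_E).$$

They agree with (A.3) and determine the joint law of the indicators. In the irregular blocks, convexity bounds the total KL divergence by $Ch^2n'$. By Pinsker's inequality, the total variation distance between the mixtures, averaged over the design, tends to zero.

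**Step 4: conclusion.** Given the design, every component of either mixture is a model of Section 2. So $\mathcal C_n$ contains $0$ under the first mixture, and $h$ under the second, each with probability at least $1-\alpha$. Under the first mixture it therefore contains both with probability at least $1-2\alpha-o(1)$. The first prior does not depend on the design, so some fixed $\beta_0$ attains this bound. ∎

### A.4 Proof of Proposition 1

We first count the summaries, and then bound the variation of the nuisance factor over lists with the same summary.

The list $(R_j^*)$ is determined by which of at most $n^2$ inequalities $(Z_{b'}-Z_b)^\top\beta^*\le5n$ hold. Halfspaces in $\mathbb R^p$ have VC dimension $p+1$, so Sauer's lemma allows at most $(n^2+1)^{p+1}$ lists.

For each list, the basis has at most $\min(p,n)$ elements. By Cramer's rule and maximality of the volume, every $\tilde Z_b$ has coordinates in $[-1,1]$. Each coordinate of $\sum_j\tilde Z_{a_j}$ thus lies in $[-n,n]$ and has at most $30n^7+1$ rounded values. The number of summaries is at most

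$$(n^2+1)^{p+1}(30n^7+1)^p\le n^{18p}.$$

Now fix $\mathbf a$ with $\beta_0\in\mathcal B(\mathbf a)$. An exposed candidate has $g_b(\beta^*)>10n-5n=5n$, so it is trimmed. Every $b\in R_j^*$ therefore satisfies $-5n\le g_b(\beta_0)\le10n^2$, which gives $|\tilde Z_b^\top\beta_0|\le15n^2$. In particular this holds for the basis vectors. If $\kappa(\mathbf a')=\kappa(\mathbf a)$, then

$$\Big|\beta_0^\top\sum_j(Z_{a_j'}-Z_{a_j})\Big|\le n\cdot\frac{15n^2}{15n^6}=n^{-3}.$$

Under (3), the probability of $\mathbf a'$ is proportional to $\exp\{\theta_0S(\mathbf a')+\beta_0^\top\sum_jZ_{a_j'}\}$. The density bound thus holds whenever $\beta_0\in\mathcal B(\mathbf A)$.

Finally, suppose $(Z_b-Z_a)^\top\beta_0>5n$ for two candidates of trial $j$. Then $P(A_j=a)\le e^{|\theta_0|-5n}\le e^{-4n}$. Summing over such candidates $a$ gives $P\{\beta_0\notin\mathcal B(\mathbf A)\}\le ne^{-4n}\le n^{-3}$. ∎

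### A.5 Proof of Proposition 2

We identify the conditional moment generating function of $\Xi=\mathcal I^{-1/2}\sum_j\xi_j$ with a likelihood ratio that Lemma 3 shows to be nearly one.

Fix $u$, and put $h=u/\sqrt{\mathcal I}$ and $L_h=\prod_j(1+h\xi_j)$. The $\xi_j$ are independent, centered and bounded by Lemma 2. Hence $\sum_j\xi_j^2/\mathcal I\to1$ in probability, and

$$\log L_h=u\Xi-u^2/2+o_p(1).$$

Both $L_h$ and $e^{u\Xi}$ have second moments at most $e^{Cu^2}$ for large $\mathcal I$. It follows that $\mathbb E|L_h-e^{u\Xi-u^2/2}|\to0$.

The likelihood ratio of $(\kappa',\mathbf W)$ is $\mathbb E(L_h\mid\kappa',\mathbf W)$. Lemma 3 and Pinsker's inequality give

$$\mathbb E\big|\mathbb E(L_h\mid\kappa',\mathbf W)-1\big|\le C|u|\sqrt{k/\mathcal I}\to0.$$

Thus $\mathbb E(e^{u\Xi}\mid\kappa',\mathbf W)\to e^{u^2/2}$ in probability for every $u$.

Every subsequence has a further subsequence along which this holds almost surely for all rational $u$. Along it, the conditional laws converge weakly to $N(0,1)$. Their distribution functions converge uniformly because $\Phi$ is continuous. ∎

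### A.6 Proof of Corollary 1

Regard subject $i$ as a trial with two candidates: the subject, and a dummy with $D=0$ and $Z=0$. The subject is the case when $B_i=1$, so (3) holds. Use a single round, with $2n$ in place of $n$ in Section 3.2. The coverage bound follows as in Section A.1.

For i.i.d. subjects, the law of $(B,D)$ given $Z$ is

$$e^{\theta_0bx}\cdot e^{bZ^\top\beta_0}\cdot\frac{P(D\in dx\mid Z)}{1+e^{\theta_0x+Z^\top\beta_0}},$$

which has the form (4). The residual $\xi$ is $\{B-\mathbb E(B\mid D,Z)\}\{D-\phi(Z)\}$, with $\phi$ the minimizer defining $I_{\rm B}$. Hence $\mathcal I=nI_{\rm B}+O_p(\sqrt n)$. Step 2 of Section A.2, with $G=1$, gives the length bound. ∎

## B Some key lemmas and their proofs

### B.1 Proof of Lemma 1

Both parts follow from one factorization. Fix the design and a group. Consider the event $\{t_l\in dt,\ R_l=R,\ A_l=a\}$, jointly with the records of the members outside $R$. By independence, its probability is a factor involving only those members, multiplied by

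$$e^{D_a\theta_0+Z_a^\top\beta_0}\lambda_0(t)\,dt\prod_{b\in R}P(X_b\ge t\mid\text{design}).\tag{B.1}$$

The earlier trials of the group are determined by $R$ and the records outside $R$. Only the exponential in (B.1) depends on $a$, so (3) holds given those trials, $t_l$ and $R_l$. Groups are independent given the design, and earlier rounds use only earlier trials of the groups in the present round. This proves (i).

For i.i.d. subjects, integrate out the members outside $R$, and multiply (B.1) by the law of $(D_b,Z_b)_{b\in R}$. Conditioning on $t$, $R$ and $(Z_b)_{b\in R}$ gives (4). The trials of a round come from different groups, so they are independent. ∎

### B.2 Lemma 2 and its proof

This lemma describes the residual of one trial. We drop the index $j$ and put $\psi_0=D_A-\mathbb E(D_A\mid A)$ and $\psi_1=\mathbb E(\psi_0\mid W)$.

**Lemma 2.** *Under (4) with $|\theta_0|\le K$, we have $D_A=\xi+\phi(A)+\chi(W)$ with all three terms bounded by $C$. Moreover $\mathbb E(\xi\mid A)=\mathbb E(\xi\mid W)=0$, and*

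$$\mathbb E\xi^2\ge\mathbb E\psi_0^2-C\int\psi_1^2\,d\nu.$$

*Proof.* We use alternating projections. Put $\varepsilon_0=e^{-K}$. The joint density with respect to $\mu\otimes\nu$ lies in $[\varepsilon_0,1/\varepsilon_0]$, and so do both conditional densities. Conditioning a function of one variable on the other therefore multiplies its oscillation by at most $1-\varepsilon_0$.

Define $\psi_2=\mathbb E(\psi_1\mid A)$, $\psi_3=\mathbb E(\psi_2\mid W)$, and so on. These functions have mean zero, so their supremum norms decay geometrically. The bounded function $\sum_{k\ge0}(-1)^k\psi_k$ has both conditional means zero, by telescoping. It differs from $D_A$ by a sum $\phi(A)+\chi(W)$ of bounded functions, so it equals $\xi$.

Next, $\|\psi_2\|_\infty\le C\int|\psi_1|\,d\nu$. Geometric decay then gives $\mathbb E(\psi_0-\xi)^2\le C\int\psi_1^2\,d\nu$. Since $\xi$ is orthogonal to $\psi_0-\xi$, the last claim follows. ∎

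### B.3 Lemma 3 and its proof

This lemma bounds what a short message about the cases, together with all treatments, reveals about their association.

**Lemma 3.** *Let $P_0$ be the law of independent pairs of the form (4), with $|\theta_0|\le K$. Let $dP_h=\prod_j(1+h\xi_j)\,dP_0$ for $|h|\le c$. If $\kappa'(\mathbf A)$ takes at most $e^k$ values, then*

$$\mathrm{KL}\big(P_h^{\kappa',\mathbf W}\,\big\|\,P_0^{\kappa',\mathbf W}\big)\le Ch^2k.$$

*Proof.* We reveal side information that makes cases and treatments independent under $P_0$, and then apply a contraction inequality.

Let $f_j\ge\varepsilon_0$ be the density of the $j$th pair with respect to $\mu_j\otimes\nu_j$, and put $\rho_j=hf_j\xi_j/\varepsilon_0$. By Lemma 2,

$$|\rho_j|\le\bar\rho:=C|h|\le1,\qquad\int\rho_j\,d\mu_j=\int\rho_j\,d\nu_j=0.$$

Under $P_h$ the pair has density $(f_j-\varepsilon_0)+\varepsilon_0(1+\rho_j)$. We may therefore generate it as follows. With probability $1-\varepsilon_0$, draw it from the density proportional to $f_j-\varepsilon_0$ and reveal it. Otherwise draw it from $1+\rho_j$ and hide it.

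The revealed information has a law free of $h$. By convexity, it suffices to bound the divergence given this information. Restrict $\mathbf A$ and $\mathbf W$ to the hidden pairs. They are independent under $P_0$, and each has the same marginal law under $P_h$ as under $P_0$. The conditional divergence thus equals $\mathrm{MI}(\kappa';\mathbf W)$, computed under $P_h$.

Let $\mu'$ be the law of $A_j$ given $(\kappa',A_{<j})$. Given the same variables, $W_j$ has density $1+\int\rho_j\,d(\mu'-\mu_j)$ with respect to $\nu_j$. Bounding KL by chi-square and then using Pinsker's inequality, its divergence from $\nu_j$ is at most

$$\bar\rho^2\|\mu'-\mu_j\|_1^2\le2\bar\rho^2\,\mathrm{KL}(\mu'\|\mu_j).$$

Also, $W_{<j}$ is independent of $W_j$ given $(\kappa',A_{<j})$. The chain rule and independence across pairs now give

$$\begin{aligned}\mathrm{MI}(\kappa';\mathbf W)&=\sum_j\mathrm{MI}(\kappa',W_{<j};W_j)\le\sum_j\mathrm{MI}(\kappa',A_{<j};W_j)\\&\le2\bar\rho^2\sum_j\mathrm{MI}(\kappa',A_{<j};A_j)=2\bar\rho^2\,\mathrm{MI}(\kappa';\mathbf A)\le2\bar\rho^2k.\end{aligned}$$

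This proves the lemma. ∎

### B.4 Lemma 4 and its proof

The conditional law of $S$ need not be normal, but it has an approximately normal component. This lemma shows that such a component is enough. For a law $H$ on $\mathbb R$, let $H^u$ be the distribution function of its tilt by $e^{ux}$.

**Lemma 4.** *Suppose that $\sup_n\int e^{cx^2}dH_n<\infty$, and that $\sup_x|H_n(x)-\Phi*\Gamma_n(x)|\to0$ for some laws $\Gamma_n$. Then, uniformly in $|x|\le M$ and $-M\le u\le v\le M$,*

$$\Phi^{-1}\{H_n^v(x)\}\le\Phi^{-1}\{H_n^u(x-)\}-(v-u)+o(1).$$

*Proof.* The sequences $H_n$ and $\Gamma_n$ are tight. Passing to subsequences, we may assume that $H_n\to H=\Phi*\Gamma$ and $(x_n,u_n,v_n)\to(x,u,v)$. By uniform integrability, the tilted laws converge too. Their limits are continuous with full support, so it suffices to prove the inequality for $H$ without the error term.

Realize $H$ as the law of $V=V_1+V_2$, with $V_1\sim N(0,1)$ independent of $V_2$. After tilting the joint law by $e^{uV}$, we have $V_1\sim N(u,1)$. Put $a=\Phi^{-1}\{H^u(x)\}$. The events $\{V\le x\}$ and $\{V_1\le u+a\}$ have equal probability under this tilt.

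The likelihood ratio of tilt $v$ to tilt $u$ is nondecreasing in $V$. By the Neyman–Pearson lemma, the first event is no more likely than the second under tilt $v$. That is, $H^v(x)\le\Phi(a+u-v)$. ∎

### B.5 Lemma 5 and its proof

This lemma gives the rate at which the $p$-value of one round changes with $\theta$.

**Lemma 5.** *Consider rounds with at most $n$ candidates, fixed covariates, and independent trials of the form (4) with $\mu_j(a)\propto e^{Z_a^\top\beta_0}$. Assume that $|\theta_0|\le K$, $\liminf\mathcal I/n>0$ and $p\log n=o(n)$. For each $M$, uniformly in $-M\le u\le v\le M$,*

$$\Phi^{-1}\{F(\theta_0+v/\sqrt n)\}\le\Phi^{-1}\{F(\theta_0+u/\sqrt n)\}-(v-u)\sqrt{\mathcal I/n}+o_p(1).$$

*Proof.* We verify the two hypotheses of Lemma 4 for

$$\bar S=\mathcal I^{-1/2}\{S(\mathbf A)-\mathbb E(S(\mathbf A)\mid\mathbf W)\}.$$

Take $\phi_j$ from Lemma 2, and let $\kappa'=(\kappa(\mathbf A),\lfloor\sum_j\phi_j(A_j)\rfloor)$. By Proposition 1, it has at most $Cn^{18p+1}=e^{o(\mathcal I)}$ values. Up to an error of at most $\mathcal I^{-1/2}$, the variable $\bar S$ equals $\mathcal I^{-1/2}\sum_j\xi_j$ plus a function of $(\kappa',\mathbf W)$.

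By Proposition 2, the distribution function of $\bar S$ given $(\kappa',\mathbf W)$ is uniformly within $o_p(1)$ of a translate of $\Phi$. This distance is bounded, so it also tends to zero in mean. Averaging, the distribution function of $\bar S$ given $(\kappa,\mathbf W)$ is uniformly within $o_p(1)$ of $\Phi*\Gamma_n$ for a random law $\Gamma_n$.

Given $\mathbf W$, the statistic $S$ is a sum of at most $n$ independent terms in $[0,1]$. Hoeffding's inequality gives $\mathbb Ee^{c\bar S^2}\le2$, where $c$ depends on $\liminf\mathcal I/n$. Hence $\mathbb E(e^{c\bar S^2}\mid\kappa,\mathbf W)=O_p(1)$ and $\bar S=O_p(1)$.

By the density bound in Proposition 1, both properties pass to the law $H_n$ of $\bar S$ under $Q_{\theta_0}$. With probability arbitrarily close to one, $H_n$ thus satisfies the hypotheses of Lemma 4 with deterministic bounds. Finally, with $u'=u\sqrt{\mathcal I/n}$,

$$H_n^{u'}(\bar S-)\le F(\theta_0+u/\sqrt n)\le H_n^{u'}(\bar S).$$

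Since $\mathcal I\le n$, we have $|u'|\le M$, and Lemma 4 gives the claim. ∎

### B.6 Lemma 6 and its proof

The last lemma shows that restricting risk sets to groups loses little information. Let $\xi_l$ be the residual of the $l$th trial of a group, and set $\xi_l=0$ if there is no such trial.

**Lemma 6.** *Under Condition 1, $\mathbb E\sum_{l=1}^m\xi_l^2\ge mI_*-C\sqrt m$.*

*Proof.* We sum the bound of Lemma 2 over the trials. For a trial at time $t$, formula (4) gives $\mathbb E(D_A\mid A=a)=e(t,Z_a)$. Every failure in the group is the case of exactly one trial, so

$$\mathbb E\sum_l\psi_{0,l}^2=\mathbb E\sum_{i=1}^m\delta_i\{D_i-e(X_i,Z_i)\}^2=mI_*.$$

For the error term, write

$$\psi_1=\frac{\sum_a\mu(a)e^{\theta_0D_a}\{D_a-e(t,Z_a)\}}{\sum_a\mu(a)e^{\theta_0D_a}}.$$

The denominator is at least $e^{-K}$. Under the product law $\nu$, the terms of the numerator are independent and centered. Since $P(A=a)\ge e^{-K}\mu(a)$ under (4),

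$$\int\psi_1^2\,d\nu\le C\sum_a\mu(a)^2\le C\,\mathbb E\mu(A).$$

It remains to bound $\sum_l\mu_l(A_l)$. Put $\Sigma_l=\sum_{b\in R_l}e^{Z_b^\top\beta_0}$. For every trial but the last,

$$\mu_l(A_l)\le1-\Sigma_{l+1}/\Sigma_l\le\log(\Sigma_l/\Sigma_{l+1}).$$

Telescoping gives

$$\sum_l\mu_l(A_l)\le1+\log m+\max_{i\le m}Z_i^\top\beta_0-\min_{i\le m}Z_i^\top\beta_0.$$

By Condition 1(ii), the right side has mean at most $1+\log m+2\sqrt{mK}\le C\sqrt m$. ∎
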